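# Fast exact inference via majorization in two-parameter Poisson–Dirichlet hidden Markov models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A two-parameter Poisson–Dirichlet diffusion is observed at discrete times through unlabelled partitions. Dalla Pria, Ruggiero and Spanò proved that its posterior laws are finite mixtures. With $n$ sampled individuals in total, their recursion can carry $\exp(c\sqrt n)$ components, even at well separated observation times. We show that, for every data set, the filtering, smoothing and predictive laws can be sampled exactly in expected time $n^{C}\exp\{C(m\log n)^{1/3}\log^2m\}$, where $m$ is essentially the smaller of $n$ and the reciprocal of the shortest time gap. The cost is polynomial when the gaps are bounded below, and is at most $\exp(n^{1/3+o(1)})$ for arbitrary gaps. The likelihood can be estimated to any fixed relative accuracy at the same cost. The method groups latent partitions by their Lorenz curves and uses Muirhead's inequality to compare the members of a group. We also prove that, for polynomially small gaps, even crude approximation of the likelihood or of the filter is NP-hard.

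## 1 Introduction

We consider a vector $X(t)$ of ranked type frequencies that evolves as the two-parameter Poisson–Dirichlet (PD) diffusion of Petrov (2009). At times $t_0<\dots<t_N$ a sample is taken, and only the sizes of its groups of equal type are recorded. We ask how much computation is needed to recover the conditional law of $X(t)$.

Exact filters based on duality were developed by Papaspiliopoulos and Ruggiero (2014), and extended to Fleming–Viot signals with labelled data by Papaspiliopoulos et al. (2016) and Ascolani et al. (2023). The closest work to ours is Dalla Pria, Ruggiero and Spanò (2025), hereafter DRS. Their Theorem 1 states that, with unlabelled data, the filtering, smoothing and predictive laws are finite mixtures indexed by latent partitions, with recursively computable weights. It gives no bound on the cost. If $n$ individuals are sampled in total, the recursion can involve $\exp(c\sqrt n)$ partitions (Remark 1).

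In practice, components of small weight are discarded or the dual process is simulated (Kon Kam King et al., 2021, 2024). Exactness is then lost, and a discarded component may be the one that later data favour. Malgieri et al. (2026) control the tails of such mixtures for Wright–Fisher signals. We know of no worst-case guarantee for unlabelled data, where the emission probabilities are monomial symmetric polynomials and already raise complexity questions (Bläser et al., 2026).

We show that each of the three tasks in the theorem of DRS has an exact sampler whose cost is polynomial in $n$ when the observation times are separated. For arbitrary times, the cost falls from $\exp(\Theta(n^{1/2}))$ to $\exp(n^{1/3+o(1)})$. Both bounds hold for all data, however unlikely under the model. When the gaps are at least $1/n$, we also sample the joint law of all the hidden states. Conversely, we prove that no polynomial algorithm covers arbitrary gaps unless NP = RP.

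The main observation is that two latent partitions with close Lorenz curves give comparable probabilities to every possible future. Lorenz curves are concave, so few of them are far apart. Pruning separately within each class of curves is therefore safe, and its error can be removed by rejection.

Several tools are borrowed. The comparison rests on Muirhead (1903), and the count of curves on the entropy of convex functions (Bronshtein, 1976). Stratified resampling follows Chen (1992) and Huber and Kim (1996). The passage from approximate counting to exact sampling adapts Jerrum et al. (1986), together with the rarely executed exhaustive correction of Göbel et al. (2024). For a single sample, the exponent $1/3$ appears in work on compressing and estimating from partitions (Acharya et al., 2012; Han and Shiragur, 2021), and rounding of partitions is used by Charikar et al. (2019).

**Paper outline.** Section 2 contains the results on partitions. Section 3 applies them to the hidden Markov model and states the main theorem. Section 4 treats pruned mixtures and the lower bound. All proofs are in the Supplement.

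**Summary of notation.**

- **Partitions:** $\lambda=(\lambda_1\ge\dots\ge\lambda_\ell)$ has size $|\lambda|$ and length $\ell$. The partition $\lambda\cup\mu$ collects the blocks of $\lambda$ and $\mu$.
- **Distributions:** $\mathrm{PD}$ is the Poisson–Dirichlet law with fixed parameters $0\le\alpha<1$ and $\theta>-\alpha$. It lives on the set $\nabla$ of decreasing nonnegative sequences with sum one. We write $\nu(f)=\int f\,d\nu$.
- **Constants:** $C$ and $c$ are positive, depend only on $(\alpha,\theta)$, and may change at each occurrence.

## 2 Partition structures and majorization

### 2.1 Sampling formula and product expansion

A sample from $x\in\nabla$ induces a prescribed set partition with block sizes $\lambda$ with probability
$$F_\lambda(x)=\sum_{i_1,\dots,i_\ell\ \mathrm{distinct}}x_{i_1}^{\lambda_1}\cdots x_{i_\ell}^{\lambda_\ell}.$$
If $\mathsf c(\lambda)$ counts these set partitions, the unlabelled likelihood is $P(\lambda\mid x)=\mathsf c(\lambda)F_\lambda(x)$. Write $a_{(k)}$ for the rising factorial. By Pitman (1995),
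$$\mathsf p(\lambda):=\mathrm{PD}(F_\lambda)=\mathsf v(|\lambda|,\ell)\prod_{i=1}^\ell g(\lambda_i),\qquad g(k)=(1-\alpha)_{(k-1)},\quad \mathsf v(s,\ell)=\frac{\prod_{i=1}^{\ell-1}(\theta+i\alpha)}{(\theta+1)_{(s-1)}}.\tag{1}$$
We put $F_\emptyset=\mathsf c(\emptyset)=\mathsf p(\emptyset)=1$.

The posterior given $\lambda$ is $\mathrm{PD}^\lambda=F_\lambda\,\mathrm{PD}/\mathsf p(\lambda)$. Further samples from it can be generated by continuing the Chinese restaurant process from $\lambda$. If this enlarges $\lambda$ to $\kappa$, the posterior becomes $\mathrm{PD}^\kappa$. When $\kappa$ has one more unit than $\lambda$, in an old or a new block, (1) gives
$$c/|\kappa|\le \mathsf p(\kappa)/\mathsf p(\lambda)\le1.\tag{2}$$

Let $\sigma$ be a partial matching between the blocks of $\lambda$ and those of $\mu$, with blocks of equal size distinguished. Write $\lambda+_\sigma\mu$ for the partition obtained by merging the matched pairs. Sorting the terms of the product by which indices coincide gives the coagulation identity of DRS in the form
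$$F_\lambda F_\mu=\sum_\sigma F_{\lambda+_\sigma\mu}.\tag{3}$$

### 2.2 Lorenz cells

The Lorenz curve of $\lambda$ is $S_\lambda(r)=\lambda_1+\dots+\lambda_r$. Fix an integer $h\ge1$.

**Definition 1 (Lorenz cell).** Put $r_0=0$. While $r_{a-1}<\ell$, let $r_a$ be the largest $r\le\ell$ such that
$$(r-r_{a-1})(\lambda_{r_{a-1}+1}-\lambda_r)\le h.$$
Two partitions lie in the same *cell* if they have the same list of knots $(r_a,S_\lambda(r_a))$.

**Proposition 1 (Number of cells).** *Partitions in one cell have the same size and length, and their Lorenz curves differ by at most $h$. For $M\ge3$, the partitions of size at most $M$ occupy at most $\exp\{C(1+\sqrt{M/h})\log^2M\}$ cells.*

### 2.3 Variation of posterior weights within a cell

**Definition 2 ($g$-sum).** Consider the vectors of $\ell$ positive integers with a fixed sum. A function on them is a *$g$-sum of order $D$* if it is symmetric and has the form
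$$f(\lambda)=\sum_{p\in\{0,\dots,D\}^\ell}a_p\prod_{i=1}^\ell g(\lambda_i+p_i),\qquad a_p\ge0 .$$

This class is closed under nonnegative linear combinations and under fixing some coordinates. By (1) and (3), it contains $\mathsf p(\lambda)$ and $\mathrm{PD}(F_\lambda F_\gamma)$, the latter with order $|\gamma|$. Every predictive probability $\mathrm{PD}^\lambda(F_\gamma)$ is thus a ratio of two $g$-sums.

**Proposition 2 (Comparison within a cell).** *If $f$ is a $g$-sum of order $D$ and $\lambda,\mu$ lie in the same cell, then*
$$f(\mu)\le\Big(\frac{|\lambda|+D+1}{1-\alpha}\Big)^{h}f(\lambda).$$

To balance the two propositions, take $h=\lceil(M\log^4M/\log^2n)^{1/3}\rceil$ and define
$$\mathcal E(M,n)=n\exp\{(M\log n)^{1/3}\log^{4/3}M\}.\tag{4}$$
If $M,D\le n^C$, then the number of cells and the comparison factor are both at most $\mathcal E(M,n)^C$.

## 3 Fast filtering of two-parameter Poisson–Dirichlet HMMs

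### 3.1 Model and latent dynamics

Let $X$ be the stationary PD diffusion, with semigroup $\mathcal T_t$. It is reversible with respect to $\mathrm{PD}$ (Petrov, 2009). Given $X$, the nonempty partitions $\pi^0,\dots,\pi^N$ are observed independently, with probabilities $P(\pi^k\mid X(t_k))$. We call these partitions and their times a *record*.

Write $\Delta_k=t_k-t_{k-1}$ and $\Delta=\min_k\Delta_k$, and let $n\ge3$ bound $\sum_k|\pi^k|$. The law of $X(t_k)$ given $\pi^{0:j}$ is $\nu_{k|0:j}$. The likelihood is $Z\prod_k\mathsf c(\pi^k)$, where
$$Z=\mathbb E\prod_{k=0}^NF_{\pi^k}(X(t_k)).$$

Consider the death process that jumps from $j\ge2$ to $j-1$ at rate $\varrho_j=j(j+\theta-1)/2$ and stops at $1$. Let $d_{s,j}(t)$ be its transition probabilities from $s$, and $d_j(t)$ those from infinity. Deleting a uniformly chosen unit at each jump gives a process on partitions, with transition probabilities $p^\downarrow_{\lambda,\omega}(t)$.

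We use two results of Griffiths et al. (2025). The first is the duality, stated here with its consequence under reversibility:
$$\mathcal T_t\frac{F_\lambda}{\mathsf p(\lambda)}=\sum_\omega p^\downarrow_{\lambda,\omega}(t)\frac{F_\omega}{\mathsf p(\omega)},\qquad \mathrm{PD}^\lambda\mathcal T_t=\sum_\omega p^\downarrow_{\lambda,\omega}(t)\,\mathrm{PD}^\omega.\tag{5}$$
The second is the following form of the transition density with respect to $\mathrm{PD}$, whose spectral form is due to Feng et al. (2011):
$$p_t(x,y)=\sum_{|\lambda|\ge1}d_{|\lambda|}(t)\,\frac{\mathsf c(\lambda)}{\mathsf p(\lambda)}F_\lambda(x)F_\lambda(y).\tag{6}$$
In particular $p_t\ge d_1(t)$. The recursion of DRS alternates (3) and (5).

**Remark 1.** Take $\Delta_k=1$ and $\pi^k=(1,1)$ for all $k$. At each step one of the two new units can be placed in any block, old or new, and the other can be deleted. After $n/2$ observations and a prediction step, every partition of $n/2$ has positive weight. There are $\exp(\Theta(\sqrt n))$ of them.

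Costs below count real arithmetic operations, comparisons and uniform random draws. The scalar probabilities $d_{s,j}(t)$ and $d_j(t)$, which do not depend on the observed block structure, are treated as given.

### 3.2 Posterior inference: stratification and exact sampling

**Path representation.** A *network* is a finite directed multigraph with layers $0,\dots,T$, a single root $o$, and nonnegative weights on edges between consecutive layers. The weight $w(z)$ of a path is the product of its edge weights. The *value* $V(u)$ of a vertex is the total weight of the paths from $u$ to the last layer.

**Definition 3 (Complexity).** A network has *complexity* $Y\ge3$ if the following hold.

1. $T\le Y$, and the edges leaving any vertex can be listed, with their weights, in $Y$ operations.
2. Each layer is divided into at most $Y$ strata. The stratum of a vertex can be found in $Y$ operations, and $V(u)\le Y\,V(u')$ for $u,u'$ in one stratum.
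3. $e^{-Y}\le V(u)\le e^Y$ for every vertex $u$.

The number of vertices is not restricted, and the values need not be known.

**Proposition 3 (Stratified pruning and exact paths).** *Consider a network of complexity $Y$.*

*(i) For $0<\varepsilon<1$, any value $V(u)$ can be estimated with relative error at most $\varepsilon$, with probability at least $3/4$, in $(Y/\varepsilon)^C$ operations.*

*(ii) A path with law exactly $w(z)/V(o)$ can be drawn in $Y^C$ expected operations.*

**Two networks for the posterior.** The first network follows the dual process and applies to all records. Let
$$G_N=1,\qquad G_k=\mathcal T_{\Delta_{k+1}}(F_{\pi^{k+1}}G_{k+1}),$$
so that $G_k$ is proportional to the likelihood of the data after $t_k$.

The second network uses (6), and its complexity depends only weakly on the sample sizes. Given $M$, put $a_k(j)=d_j(\Delta_k)$ for $1\le j\le M$ and $a_k(0)=d_1(\Delta_k)/n$. Define
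$$\bar p_k(x,y)=\sum_{0\le|\lambda|\le M}a_k(|\lambda|)\,\frac{\mathsf c(\lambda)}{\mathsf p(\lambda)}F_\lambda(x)F_\lambda(y).\tag{7}$$
The term $\lambda=\emptyset$ is a constant, which will dominate the omitted tail of (6).

**Proposition 4 (Posterior networks).**

*(i) Every record has a network of complexity $\mathcal E(n,n)^C$ with $V(o)=Z$. Its paths carry partitions $\kappa^0,\dots,\kappa^N$ with $|\kappa^k|\le\sum_{j\le k}|\pi^j|$. For a path with law $w(z)/Z$,*
$$\nu_{k|0:N}=\mathbb E\Big[\frac{G_k\,\mathrm{PD}^{\kappa^k}}{\mathrm{PD}^{\kappa^k}(G_k)}\Big].\tag{8}$$

*(ii) If $\Delta\ge1/n$ and $3\le M\le n^C$, there is a network of complexity $\mathcal E(M,n)^C$ whose paths carry partitions $\lambda^1,\dots,\lambda^N$ and $\kappa^0,\dots,\kappa^N$ such that*
$$\sum_zw(z)\prod_{k=0}^N\mathrm{PD}^{\kappa^k}(dx_k)=\prod_{k=1}^N\bar p_k(x_{k-1},x_k)\prod_{k=0}^NF_{\pi^k}(x_k)\,\mathrm{PD}(dx_k).\tag{9}$$
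*The identity holds term by term, with $\lambda^k$ selecting the term of $\bar p_k$ in (7).*

**Exact inference.** We say that an algorithm *samples $\nu$ exactly* if it returns a random partition $\kappa$ with $\mathbb E[\mathrm{PD}^\kappa]=\nu$. A draw from $\mathrm{PD}^\kappa$ then has law $\nu$. This is the same kind of output as is obtained by drawing a component from the full mixture of DRS.

**Theorem 1 (Fast exact inference for PD-HMMs).** *Let $m=\max\{3,\min(n,\lceil1/\Delta\rceil)\}$ and*
$$\mathcal W=n^C\exp\{C(m\log n)^{1/3}\log^2m\}.$$
*The following hold for every record.*

1. ***Filtering and prediction.*** *For $k\le N$ and $t\ge t_k$, the law of $X(t)$ given $\pi^{0:k}$ can be sampled exactly in $\mathcal W$ expected operations.*
2. ***Smoothing.*** *The same holds for each $\nu_{k|0:N}$. If $\Delta\ge1/n$, one can draw at this cost partitions $\kappa^{0:N}$ such that $\mathbb E[\bigotimes_k\mathrm{PD}^{\kappa^k}]$ is the joint posterior of $X(t_0),\dots,X(t_N)$.*
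3. ***Forecasting new data.*** *For any $t$, the law of $X(t)$ given $\pi^{0:N}$ can be sampled exactly in $\mathcal W$ expected operations. A new partition of size $n'$ at time $t$ can be drawn from its exact predictive law in $(n')^C\mathcal W$ expected operations. If $t_0<t<t_N$, then $t$ is included among the times that define $\Delta$.*
4. ***Likelihood.*** *The likelihood can be estimated with relative error at most $\varepsilon\in(0,1)$, with probability at least $2/3$, in $\varepsilon^{-C}\mathcal W$ expected operations.*

In particular, $\mathcal W$ is polynomial in $n$ whenever $\Delta\ge(\log n)^{-2+\eta}$ for a fixed $\eta>0$. For all gaps, $\mathcal W\le\exp(n^{1/3+o(1)})$.

## 4 Implementation and computational limits

### 4.1 Pruned mixtures

Exact draws also give a short mixture that is close to the posterior in total variation.

**Corollary 1 (Compression).** *Let $\nu$ be the law of $X(t)$ given any record, and let $0<\varepsilon<1$. In $\mathcal E(n,n/\varepsilon)^C$ expected operations one can construct*
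$$\hat\nu=\frac1R\sum_{r=1}^R\mathrm{PD}^{\kappa_r},\qquad R\le\mathcal E(n,n/\varepsilon)^C,$$
*such that $\mathbb E\|\hat\nu-\nu\|_{\rm TV}\le\varepsilon$.*

Thus $\exp(n^{1/3+o(1)})$ components suffice for any inverse polynomial accuracy.

### 4.2 Limits of computability

The dependence on the gaps in Theorem 1 cannot be made polynomial under standard complexity assumptions.

**Theorem 2 (Hardness for short gaps).** *Fix $\alpha,\theta$ and $\eta>0$. Consider equally spaced records of total sample size $n$ with $\Delta=n^{-5}$. The following tasks are NP-hard, the second under randomized reductions:*

*(i) approximating the likelihood within a factor $\exp(n^{1-\eta})$;*

*(ii) drawing, with error at most $1/n$ in each coordinate, from a law within total variation distance $1/2$ of $\nu_{N|0:N}$.*

*Hence neither has a randomized polynomial-time algorithm unless NP = RP. Under the randomized exponential time hypothesis, neither can be done in time $\exp(n^{c_0})$, for some $c_0>0$.*

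The reduction uses the fact that repeated unlabelled observations of three nearly equal frequencies behave like a mean-field Potts model. At its critical point the posterior has two modes, which encode one bit.

## 5 Concluding remarks

The finite mixtures of DRS can be sampled exactly without being listed. The cost is polynomial for separated observation times. In the worst case, assuming the randomized exponential time hypothesis, it is a stretched exponential in $n$ with exponent between $c_0$ and $1/3$. We have not determined this exponent. Theorem 1 gives exact draws, but only estimates of the likelihood and of posterior expectations. Its constants have not been optimized, and we make no claim about performance at practical sample sizes.

# Supplementary Material

## A Lineage counts

**Lemma 1.** *Let $m\ge3$ be an integer and $t\ge1/m$. Then $d_1(t)\ge e^{-Cm\log m}$, and*
$$\sum_{i\ge j}d_i(t)\le e^{-j(j-2)/(8m)}\qquad\text{for }j\ge8m+2.$$

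*Proof.* By monotonicity we may take $t=1/m$. The time $H_j$ needed to fall below $j$ from infinity is a sum of independent exponentials with increasing rates $\varrho_i\ge i(i-2)/2$, $i\ge j$. Hence $\mathbb EH_j\le2/(j-2)\le t/4$ for $j\ge8m+2$. Since $(1-z)^{-1}\le e^{2z}$ on $[0,1/2]$,
$$\Pr(H_j>t)\le e^{-\varrho_jt/2}\,\mathbb Ee^{\varrho_jH_j/2}\le e^{-\varrho_jt/2+\varrho_j\mathbb EH_j}\le e^{-\varrho_jt/4}.$$
This is the tail bound.

Markov's inequality gives $H_{8m+2}\le t/2$ with probability at least $1/2$. The remaining $8m$ holding times have rates at least $1+\theta$. Each is therefore below $t/(16m)$ with probability at least $c/m^2$. Multiplying these probabilities gives the bound on $d_1(t)$. ∎

## B Majorization of partitions

*Proof of Proposition 1.* The last knot determines the length and the size. Between consecutive knots, the concave function $S_\lambda$ lies above its chord, and exceeds it by at most
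$$(r_a-r_{a-1})(\lambda_{r_{a-1}+1}-\lambda_{r_a})\le h.$$
This proves the first claim.

For each segment other than the last, put $u_a=r_a-r_{a-1}$ and $w_a=\lambda_{r_{a-1}+1}-\lambda_{r_a+1}$. Maximality of $r_a$ gives $(u_a+1)w_a>h$, so $u_aw_a>h/2$. Among these segments, those contained in $[2^i,2^{i+1}]$ satisfy
$$\sum u_a\le2^i,\qquad \sum w_a\le\lambda_{2^i}\le M2^{-i}.$$
By Cauchy–Schwarz there are at most $\sqrt{2M/h}$ of them. Any other segment is the first, is the last, or has a power of two in its interior. There are thus at most $C(1+\sqrt{M/h})\log M$ knots, each with at most $(M+1)^2$ possible values. ∎

*Proof of Proposition 2.* The ratio $g(k+1)/g(k)=k-\alpha$ increases with $k$. So each product in Definition 2 is log-convex, hence convex, when two coordinates vary with their sum fixed. Along such a line $f$ is convex and symmetric. It therefore does not decrease when a unit is moved from a block of size at least two to a block at least as large. These moves generate the dominance order on partitions of given size and length. Thus $S_\mu\le S_{\mu'}$ implies $f(\mu)\le f(\mu')$.

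Starting from $\lambda$, perform the following step $h$ times: move one unit from the last block of size at least two to the first block. Stop early if no block after the first has size at least two. The result $\lambda^*$ satisfies
$$S_{\lambda^*}(r)=\min\{S_\lambda(r)+h,\ |\lambda|-\ell+r\}\ge S_\mu(r),\qquad1\le r\le\ell,$$
by Proposition 1. Hence $f(\mu)\le f(\lambda^*)$. Each step multiplies every product in Definition 2 by at most $(|\lambda|+D+1)/(1-\alpha)$, which gives the result. ∎

## C Proofs on filtering and smoothing

### C.1 Sampling in a network

*Proof of Proposition 3(i).* Start from unit mass at $u$. At each layer, push the current measure along all outgoing edges, multiplying by their weights. Then treat each stratum $A$ of mass $W_A>0$ independently. Replace its content by $R$ independent draws from the normalized restriction to $A$, each with mass $W_A/R$.

Let $Q_t$ be the integral of $V$ against the measure at layer $t$. Pushing forward preserves this integral, and resampling preserves it in mean. So $Q_t$ is a martingale that starts at $V(u)$ and ends at the total mass in the last layer. This mass is our estimate.

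Let $\bar V_A$ be the weighted mean of $V$ in $A$ before resampling. Then $V\le Y\bar V_A$ on $A$, so the conditional variance of one increment is at most
$$\frac YR\sum_A(W_A\bar V_A)^2\le\frac YRQ_t^2 .$$
It follows that $\mathbb EQ_T^2\le(1+Y/R)^YV(u)^2$. For $R=\lceil8Y^2/\varepsilon^2\rceil$ the relative variance is at most $\varepsilon^2/4$, and Chebyshev's inequality applies. At most $Y^2R$ atoms are held at any stage, which gives the cost. ∎

*Proof of Proposition 3(ii).* For each vertex $u$, let $\hat V(u)$ be the median of $r$ independent estimates from (i) with $\varepsilon=1/(4T)$, projected onto $[e^{-Y},e^Y]$. The odd integer $r$ is chosen below. Call $\hat V(u)$ *accurate* if it is within a factor $e^{1/(2T)}$ of $V(u)$. By Hoeffding's inequality this fails with probability at most $e^{-r/8}$. On the last layer $\hat V=1$. The medians are independent, are generated only when needed, and are generated afresh in each trial.

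*Ordinary trial.* Walk from the root, choosing the edge $e:u\to v$ with probability
$$w(e)\hat V(v)/\hat S(u),\qquad \hat S(u)=\sum_{e:u\to v}w(e)\hat V(v).$$
Let $\hat q(z)$ be the product of these probabilities along a path $z$. Return the sampled path with probability $\min\{1,w(z)/(3\hat V(o)\hat q(z))\}$. The trial returns $z$ with probability $\chi w(z)-\Xi(z)$, where
$$\chi=\mathbb E\frac1{3\hat V(o)},\qquad \Xi(z)=\mathbb E\Big(\frac{w(z)}{3\hat V(o)}-\hat q(z)\Big)_+ .$$

For a fixed $z$ of positive weight, at most $Y^2+1$ medians are involved. If they are all accurate, then
$$\frac{w(z)}{\hat V(o)\hat q(z)}=\prod_{t<T}\frac{\hat S(z_t)}{\hat V(z_t)}\le e<3,$$
and the positive part vanishes. Since $w(z)\le V(o)\le e^Y$, we get $\Xi(z)\le e^{2Y}(Y^2+1)e^{-r/8}$.

*Correcting trial.* Put $\delta=Y^Ye^{2Y}(Y^2+1)e^{-r/8}$. With probability $1-\delta$, return nothing. Otherwise draw a path by choosing each edge uniformly, so that $z$ has probability $q_0(z)\ge Y^{-Y}$. Compute $\Xi(z)$ exactly, and return $z$ with probability $\Xi(z)/(\delta q_0(z))\le1$. This trial returns $z$ with probability $\Xi(z)$.

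To compute $\Xi(z)$, note that one run of (i) makes at most $Y^C$ random choices, each among at most $Y^C$ options. Its law can be listed in $\exp(Y^C)$ operations. The median of $r$ runs has the same possible values, and its law is given by binomial sums. Summing over the values of the at most $Y^2+1$ medians gives $\Xi(z)$ in $r^C\exp(Y^C)$ operations. We can choose $r$ bounded by a power of $Y$ so that $\delta$ times this cost is at most one.

Now toss a fair coin to select one of the two trials, and repeat until a path is returned. Each round returns $z$ with probability $\chi w(z)/2$, so the output has the required law. The success probability $\chi V(o)/2$ is bounded below, because $\hat V(o)$ is accurate with probability at least $3/4$. Wald's identity gives the expected cost. ∎

### C.2 Construction of the networks

In both networks a vertex consists of a bounded number of integer counters, each at most $n^C$, and one or two partitions. Its stratum is given by the counters and the cells of the partitions. We include the number of steps among the counters, and pad finished paths with edges of weight one. Condition 1 of Definition 3 will be clear from the constructions.

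*Proof of Proposition 4(i).* A vertex $(k;\omega)$ represents arrival at $t_k$ with latent partition $\omega$. The root is $(0;\emptyset)$.

*Update.* An edge of weight $1/\mathsf p(\omega)$ leads to $(k,0;\rho,\tau)$ with $\rho=\omega$ and $\tau=\emptyset$. At $(k,i;\rho,\tau)$, block $i+1$ of $\pi^k$ is either left alone or merged with one block removed from $\rho$. The result is added to $\tau$, and each choice has weight one. After the last block put $\kappa^k=\rho\cup\tau$, and follow an edge of weight $\mathsf p(\kappa^k)$. If $k=N$, the path ends.

*Deletion.* Otherwise record $s=|\kappa^k|$ and start from $\mu=\kappa^k$. When $|\mu|=j$, move to $(k+1;\mu)$ with probability
$$d_{s,j}(\Delta_{k+1})\Big/\sum_{i\le j}d_{s,i}(\Delta_{k+1}),$$
and otherwise delete a uniformly chosen unit of $\mu$. These probabilities are the edge weights.

The update implements (3), and the deletions implement (5). Summing $\mathrm{PD}^{\kappa^k}$ over the weighted initial segments of paths therefore gives the unnormalized filter at $t_k$. The total weight of the continuations from $\kappa^k$ is $\mathrm{PD}^{\kappa^k}(G_k)$. This proves $V(o)=Z$ and (8).

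Let $\mathcal C$ be the cone of nonnegative combinations of the $F_\gamma$ with $|\gamma|\le n$. By (3) and (5), it contains $G_k$ and $\mathcal T_r(F_{\pi^k}G_k)$ for all $r\ge0$. The three kinds of vertex have the following values.

- At $(k;\omega)$ the value is $\mathrm{PD}^\omega(F_{\pi^k}G_k)$, a ratio of $g$-sums in $\omega$.
- At $(k,i;\rho,\tau)$ it is $\sum_\sigma\mathrm{PD}(F_{\tau\cup(\rho+_\sigma\pi')}G_k)$, where $\pi'$ consists of the unused blocks of $\pi^k$. This is a $g$-sum of order $2n$ in each of $\rho$ and $\tau$.
- At a deletion vertex, let $H$ be the time taken by the death process to go from $s$ to $j=|\mu|$. By the strong Markov property the value is $\mathrm{PD}^\mu(G)$, where
$$G=\mathbb E\big[\mathcal T_{\Delta_{k+1}-H}(F_{\pi^{k+1}}G_{k+1})\mid H\le\Delta_{k+1}\big]\in\mathcal C.$$
Since $G$ depends only on $(k,s,j)$, this is again a ratio of $g$-sums in $\mu$.

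Condition 2 follows from Propositions 1 and 2 with the choice of $h$ in (4) and $M=n$.

All the values are probabilities, so they are at most one. By (2), $\mathrm{PD}^\omega(F_\pi)\ge(c/n)^{|\pi|}$ whenever $|\omega|,|\pi|\le n$. Applying this at each remaining observation bounds all values below by $(c/n)^{2n}$. This gives condition 3. ∎

*Proof of Proposition 4(ii).* Put $\lambda^0=\lambda^{N+1}=\emptyset$ and $a_{N+1}(0)=1$. The factor $F_{\lambda^k}F_{\pi^k}F_{\lambda^{k+1}}$ describes three groups of customers in one restaurant: incoming, observed and outgoing. We fill its tables one at a time.

At the entry vertex $(k;\lambda)$, choose the number $j\le M$ of outgoing customers, with weight $a_{k+1}(j)/\mathsf p(\lambda)$. If $k=N$, only $j=0$ is allowed. The subsequent vertices record:

- the total $s=|\lambda|+|\pi^k|+j$ and the number $l$ of filled tables;
- the number of observed blocks already seated and the number $e$ of outgoing customers still standing;
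- the partition $\rho$ of unseated incoming blocks and the partition $\tau$ of seated outgoing customers.

The first applicable rule below is used.

1. If an observed block remains, take the next one, of size $p$. Seat it with one block of $\rho$, of size $a$, or with none ($a=0$), and with $b\in\{0,\dots,e\}$ outgoing customers. The weight is $\binom eb g(p+a+b)$.
2. If $\rho\ne\emptyset$, seat its largest block, of size $a$, with $b\in\{0,\dots,e\}$ outgoing customers. The weight is $\binom eb g(a+b)$.
3. If $e>0$, open a table with $b\in\{1,\dots,e\}$ outgoing customers, including the first one still standing. The weight is $\binom{e-1}{b-1}g(b)$.
4. Otherwise move to $(k+1;\tau)$, with weight $\mathsf v(s,l)$.

Let $\kappa^k$ list the table sizes and let $\lambda^{k+1}=\tau$. The rules count exactly once each seating compatible with the incoming and observed set partitions. The sum over outgoing set partitions supplies the factor $\mathsf c(\lambda^{k+1})$. The factors $g$ and $\mathsf v$ multiply to $\mathsf p(\kappa^k)$. Identity (9) follows from (3) and $F_\kappa\mathrm{PD}=\mathsf p(\kappa)\mathrm{PD}^\kappa$.

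The value of an intermediate vertex is a sum over seatings of the remaining customers. With the counters fixed, the sizes of the blocks of $\rho$ enter only through factors $g(\rho_i+p+b)$, and the sum is symmetric in these blocks. It is therefore a $g$-sum of order $n+M$ in $\rho$. In particular, $V(k;\lambda)=U_k(\lambda)/\mathsf p(\lambda)$ for a $g$-sum $U_k$.

As a function of $\tau$, the value of an intermediate vertex is a nonnegative combination of the ratios
$$U_{k+1}(\tau\cup\tau')/\mathsf p(\tau\cup\tau'),$$
where $\tau'$ ranges over the outgoing blocks still to be formed. Proposition 2 applies to each numerator and denominator. Since $|\rho|,|\tau|\le M$, condition 2 follows from (4).

Finally, the depth and out-degrees are at most $n^C$, and all weights are at most $\exp(n^C)$. From any vertex, continue by choosing $j=1$ at every entry with $k<N$. By Lemma 1 and $\Delta\ge1/n$, all weights along this continuation are at least $\exp(-n^C)$. This gives condition 3. ∎

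### C.3 Proof of Theorem 1

*Arbitrary gaps.* Apply Proposition 3 to the network of Proposition 4(i). Part (i) estimates $Z$. Part (ii) draws a path, and by (8) its last partition $\kappa^N$ samples $\nu_{N|0:N}$ exactly.

For $k<N$, draw a path and keep $\kappa^k$. By reversibility, the normalization of $G_k\mathrm{PD}^{\kappa^k}$ is the final filter for the time-reversed record
$$\pi^N,\pi^{N-1},\dots,\pi^{k+1},\kappa^k .$$
This record has total size at most $n$, so a second run samples its filter. By (8) the output samples $\nu_{k|0:N}$ exactly. The cost is $\mathcal E(n,n)^C$, which is at most $\mathcal W$ when $\Delta<1/n$.

*Gaps of at least $1/n$.* Now $\Delta\ge1/m$. Take $M=\lceil C(m\log m+\log n)\rceil$ with $C$ large. By (2), $\mathsf p(\lambda)\ge(c/j)^j$ when $|\lambda|=j$. Lemma 1 then gives
$$A_k(\lambda):=\frac{2^{j-M}d_j(\Delta_k)}{a_k(0)\,\mathsf c(\lambda)\mathsf p(\lambda)}\le1\qquad\text{for all }|\lambda|=j>M.\tag{10}$$

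Draw an exact path in the network of Proposition 4(ii). Given the path, imagine independent variables $X_k\sim\mathrm{PD}^{\kappa^k}$. For each $k\in\{1,\dots,N\}$ with $\lambda^k=\emptyset$, perform the following test independently.

Draw $j>M$ with probability $2^{-(j-M)}$, and take a sample of size $j$ from each of $X_{k-1}$ and $X_k$. If their integer partitions differ, the test fails. If both equal $\lambda$, it passes with probability $A_k(\lambda)$. Restart if any test fails.

Given $X_{k-1}=x$ and $X_k=y$, the test passes with probability
$$\frac1{a_k(0)}\sum_{|\lambda|>M}d_{|\lambda|}(\Delta_k)\frac{\mathsf c(\lambda)}{\mathsf p(\lambda)}F_\lambda(x)F_\lambda(y).$$
The tests thus replace the constant term of each $\bar p_k$ in (9) by the tail of (6). Conditionally on acceptance, $(X_0,\dots,X_N)$ has exactly the joint posterior law. Since $\bar p_k\le(1+1/n)p_{\Delta_k}$ and $N<n$, the acceptance probability is
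$$Z/V(o)\ge(1+1/n)^{-N}\ge e^{-1}.$$

The variables $X_k$ need not be generated. The test samples are obtained by continuing the restaurant processes from the $\kappa^k$. Given everything generated, the $X_k$ remain independent, with laws indexed by the enlarged partitions. We return these partitions.

To estimate $Z$, estimate $V(o)$ by Proposition 3(i), and estimate the acceptance probability from $C\varepsilon^{-2}$ independent trials.

The sampling cost is $\mathcal E(M,n)^C$. If $\log n\le m\log m$, then $M\le Cm\log m$, and the exponent in (4) is at most $C(m\log n)^{1/3}\log^{5/3}m$. Otherwise $M\le C\log n$, and that exponent is at most $C\log n$. In both cases the cost is at most $\mathcal W$. This proves parts 2 and 4.

*Other times and new data.* For part 1, apply the sampler to $\pi^{0:k}$ and run the dual process from its output for time $t-t_k$. This is exact by (5). The same argument treats $t>t_N$ in part 3 and, by reversibility, $t<t_0$. For an intermediate time, insert the uninformative observation $(1)$ at $t$ and use part 2. Finally, a new partition is obtained by seating $n'$ further customers from the output $\kappa$. ∎

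### C.4 Proof of Corollary 1

Use the sampler for arbitrary gaps to draw independent $\kappa_1,\dots,\kappa_R$, all of size at most $n+1$. Let $\delta=1/\lceil Cn^2/\varepsilon\rceil$. By (5), applying $\mathcal T_\delta$ changes each of $\nu$ and $\hat\nu$ by at most $\varepsilon/4$ in total variation. By Lemma 1, $\sum_{j>L}d_j(\delta)\le\varepsilon/4$ for some $L\le(n/\varepsilon)^C$.

In view of (6), it remains to show, for each $j\le L$, that
$$\sum_{|\mu|=j}\mathbb E\Big|\frac1R\sum_rf_\mu(\kappa_r)-\mathbb Ef_\mu(\kappa_1)\Big|\le\frac\varepsilon4,\qquad f_\mu(\kappa)=\mathrm{PD}^\kappa(P(\mu\mid\cdot)).$$

Choose $h$ as in (4), with $n/\varepsilon$ in the second argument. There are at most $Y=\mathcal E(n,n/\varepsilon)^C$ cells, and $f_\mu$ varies by a factor at most $Y$ in each. By Cauchy–Schwarz, a cell $A$ contributes at most
$$\sqrt{Y/R}\;\mathbb E[f_\mu(\kappa_1)\mid\kappa_1\in A]$$
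to the term indexed by $\mu$. Since $\sum_{|\mu|=j}f_\mu=1$, the total is at most $Y^{3/2}R^{-1/2}$. Take $R=\lceil16Y^3/\varepsilon^2\rceil$. ∎

## D Proof of Theorem 2

We reduce from Max-Cut in a simple graph, which is NP-hard (Garey et al., 1976). Let the graph have $K$ vertices, with $K$ large. All asymptotics refer to $K\to\infty$. The real numbers in the construction are explicit and can be computed to the required precision in polynomial time.

### D.1 Encoding a cut by interval sums

Let $(f_1,\dots,f_{3K})=(1,2,1,1,2,1,\dots)$. For $s\in\{0,1\}^{3K}$ and an interval $I$ of indices, put $A_I(s)=\sum_{i\in I}f_is_i$. Define
$$Q(s)=\sum_I\omega_I\,(A_I(s)-r_I)^2,$$
where the sum has the following terms:

- for each vertex $p$, the interval $\{3p-2,3p-1,3p\}$, with $r_I=2$ and $\omega_I=K^2$;
- for each edge $p<q$, the interval $\{3p,\dots,3q-2\}$, with $r_I=2(q-p)-1$ and $\omega_I=1$.

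A vertex term vanishes exactly when its three bits are $(1,0,1)$ or $(0,1,0)$. These patterns specify the two sides of a cut. If all vertex terms vanish, the edge term is $(s_{3p}+s_{3q-2}-1)^2$, the indicator that the edge is uncut. A nonzero vertex term exceeds the number of edges. Hence $Q$ is integer valued, and its minimizers encode the maximum cuts.

### D.2 A Gaussian optimization problem

Let $\beta=4\log2$. On the plane $z_1+z_2+z_3=0$, put
$$\psi(z)=\log\sum_je^{z_j}-\frac{|z|^2}{2\beta}.$$
This is the free-energy function of the critical three-state mean-field Potts model. Its global maximizers are exactly $0$ and the permutations of $z^*=\frac\beta6(2,-1,-1)$ (Ellis and Wang, 1990, Theorem 2.1).

The Hessian of the first term of $\psi$ has eigenvalues $1/3,1/3$ at $0$ and $1/3,1/6$ at $z^*$. These are below $1/\beta$. Also, $\psi$ tends to $-\infty$ quadratically. Therefore
$$\psi(z)\le\log3-c\,\mathrm{dist}(z,\{0,z^*\})^2\qquad\text{for }z_1\ge z_2\ge z_3.\tag{11}$$

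Put $\ell=9K$. For $u,v\in\mathbb R^\ell$, let $\Phi_v(u)=\log\sum_\sigma\exp(\sum_jv_ju_{\sigma(j)})$, summing over permutations. We will choose decreasing vectors $v^a$ and weights $w_a>0$ so that maximizing
$$\Psi(u)=-\tfrac12|u|^2+\sum_aw_a\Phi_{v^a}(u)$$
minimizes $Q$. By symmetry we consider only decreasing $u$.

Divide the coordinates into $3K$ consecutive triples, and let $[I]$ be the set of coordinates in the triples indexed by $I$. Let $v^I$ equal $2K^2$ before $[I]$, $K^2$ on $[I]$, and $0$ after it. For $0<\xi\le2$, obtain $v^{I,\xi}$ by adding $\xi$ to the first coordinate of $[I]$.

Suppose that consecutive triples of $u$ are separated by at least one. By summation by parts, a permutation that does not preserve the three ranges loses at least $K^2-2$ in the exponent, relative to the identity. Since $\ell!=e^{O(K\log K)}$,
$$\Phi_{v^{I,\xi}}(u)=\mathrm{const}+\langle v^I,u\rangle+\log\sum_{j\in[I]}e^{\xi u_j}+O(e^{-K^2/2}).\tag{12}$$

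Set
$$\varepsilon=K^{-10},\quad\delta=\varepsilon^5,\quad\zeta=\delta\varepsilon^4,\quad \xi_i=\sqrt{\beta/f_i},\quad b_i=-iK^4,\quad\omega_I'=2(36|I|/\beta)^2\omega_I .$$
The vectors $v^a$ are the following.

- For each $i$, take $v^{\{i\},\xi_i}$ with weight $f_i+\delta h_i$, where $h_i=O(1)$ is chosen below.
- For each interval in $Q$, take $v^{I,\varepsilon}$ with weight $\delta\omega'_I$.
- Take one vector $v^\circ$ with weight one. On triple $i$ it equals $b_i-f_i\xi_i/3$ minus the weighted sum of the step vectors $v^I$ belonging to the first two families.

The total weight is $W=O(K)$. The vector $v^\circ$ is constant on triples and drops by $K^4-O(K^3)$ between them. As in (12), $\Phi_{v^\circ}(u)=\mathrm{const}+\langle v^\circ,u\rangle+O(e^{-K^2/2})$.

For all decreasing $u$ we have $0\le\Phi_{v^a}(u)-\langle v^a,u\rangle\le\log\ell!$. So if $\Psi(u)\ge\max\Psi-1$, then $u$ is within $O(K\sqrt{\log K})$ of $\sum_aw_av^a$. On triple $i$ this vector is $b_i+O(1)$. Hence the triples of $u$ are separated and (12) applies.

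Write triple $i$ as its mean $\bar u_i$ plus a centred vector $y_i$. For separated triples, $\Psi=\mathrm{const}+\Psi_0+\delta\Psi_1+o(\zeta)$, where
$$\Psi_0(u)=\sum_i\Big[f_i\psi(\xi_iy_i)-\tfrac32(\bar u_i-b_i)^2\Big],$$
$$\Psi_1(u)=\sum_I\omega_I'\log\sum_{j\in[I]}e^{\varepsilon u_j}+\sum_ih_i\log\sum_{j\in[\{i\}]}e^{\xi_iu_j}.$$
The decreasing maximizers of $\Psi_0$ are the points $u^s$, $s\in\{0,1\}^{3K}$, given by $\bar u_i=b_i$ and $y_i=s_iz^*/\xi_i$.

Since $|z^*/\xi_i|^2=f_i\beta/6$, we have $\sum_{j\in[I]}e^{\varepsilon u^s_j}=B_I+\sum_{i\in I}a_is_i$, with
$$B_I=3|I|\,(1+O(\varepsilon K^5)),\qquad a_i=\tfrac1{12}\beta\varepsilon^2f_i\,(1+O(\varepsilon K^5)).$$
Expanding the logarithm gives
$$\log\sum_{j\in[I]}e^{\varepsilon u^s_j}=(\text{affine in }s)-\frac12\Big(\frac{\beta\varepsilon^2}{36|I|}\Big)^2A_I(s)^2+O(\varepsilon^5K^5).$$

There are $O(K^2)$ intervals, each with $\omega_I'=O(K^2)$. The first sum in $\Psi_1(u^s)$ is therefore $-\varepsilon^4Q(s)+o(\varepsilon^4)$ plus an explicit affine function with linear coefficients $O(1)$. The second sum is a constant plus $\frac\beta{12}\sum_ih_is_i$. Choose the $h_i$ to cancel the linear coefficients. Then
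$$\Psi_1(u^s)=\mathrm{const}-\varepsilon^4Q(s)+o(\varepsilon^4).$$

The function $\Psi_1$ is $O(K)$-Lipschitz, and $\delta^2K^2=o(\zeta)$. Let $u$ have separated triples and let $u^s$ be the nearest of the points above. By (11), there is a computable constant $\Psi^*$ such that
$$\Psi(u)\le\Psi^*-\zeta Q(s)-c|u-u^s|^2+o(\zeta),\qquad \Psi(u^s)=\Psi^*-\zeta Q(s)+o(\zeta).\tag{13}$$

Thus $\max\Psi=\Psi^*-\zeta(\min Q+o(1))$. Moreover, any $u$ with $\Psi(u)\ge\max\Psi-\zeta/2$ is within $o(1)$ of a point $u^s$ for which $s$ minimizes $Q$. The bits of $s$ can be read from the spreads of the triples.

For centred $u$, the difference $\Psi(u+t\mathbf1)-\Psi(u)$ is an explicit quadratic in $t$ that does not depend on $u$. These conclusions therefore also hold on the hyperplane $\sum_ju_j=0$, with the $u^s$ centred and $\Psi^*$ adjusted.

### D.3 Passing to partitions

Let $A$ be a large power of $K$, and put
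$$\Theta=\sqrt{WA},\qquad\pi^a_j=A+\lfloor\Theta v^a_j\rfloor\quad(1\le j\le\ell),\qquad \mathcal L(x)=\sum_aw_a\log F_{\pi^a}(x).$$
In this subsection the powers $K^C$ do not depend on $A$.

For a partition $\pi$ of length $\ell$, the rearrangement inequality and the bound $\ell!\sum_{i_1<\dots<i_\ell}x_{i_1}\cdots x_{i_\ell}\le1$ give
$$\prod_{j\le\ell}x_j^{\pi_j}\le F_\pi(x)\le\ell!\sum_{i_1<\dots<i_\ell}\prod_jx_{i_j}^{\pi_j}\le\prod_{j\le\ell}x_j^{\pi_j-1}.\tag{14}$$

Let $e_j=\sum_aw_a(\pi^a_j-1)$ and $\hat x_j=e_j/\sum_ie_i$. Apply the upper bound in (14) at $x$, the lower bound at $\hat x$, and Pinsker's inequality. This gives
$$\mathcal L(x)-\mathcal L(\hat x)\le K^C-\tfrac12\Big(\sum_je_j\Big)\|x-\hat x\|_1^2 .$$
Hence every $x$ with $\mathcal L(x)\ge\sup\mathcal L-1$ lies within $\ell^1$-distance $K^C/\sqrt A$ of the uniform vector on $\ell$ atoms.

In this neighbourhood, $x_\ell\ge1/(2\ell)$ and $x_{\ell+1}\le x_\ell/2$. The argument for (14) shows that the terms of $F_{\pi^a}$ using an index above $\ell$ have relative weight at most $(2\ell)^\ell2^{-A/2}$.

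For $j\le\ell$, write $x_j=e^{t+u_j/\Theta}$ with $\sum_ju_j=0$, so that $|u|\le K^C$. Put $r=\sum_{j\le\ell}x_j$. The logarithm of the sum of the remaining terms of $F_{\pi^a}(x)$ is
$$|\pi^a|\,t+\Phi_{v^a}(u)+O(K^C/\Theta),\qquad t=\log\frac r\ell-\frac{|u|^2}{2\ell\Theta^2}+O(K^C/\Theta^3).$$
Since $n_w:=\sum_aw_a|\pi^a|=\ell\Theta^2+O(K^C\Theta)$, a sufficiently large $A$ yields
$$\mathcal L(x)=n_w\log(r/\ell)+\Psi(u)+o(\zeta).$$

Together with (13), this has three consequences.

- $\sup\mathcal L=\mathcal L^*-\zeta(\min Q+o(1))$ for a computable $\mathcal L^*$.
- The supremum is attained up to $o(\zeta)$ at a point $x^*$ with exactly $\ell$ atoms, all at least $1/(2\ell)$.
- A maximum cut can be read from any $x$ with $\mathcal L(x)\ge\sup\mathcal L-\zeta/4$.

### D.4 Repeating the observations

Form a record with $L_a=\lceil Lw_a\rceil$ copies of each $\pi^a$, where $L$ is a further large power of $K$. Its total size satisfies $L\le n\le LK^C$. First suppose that all gaps are zero. Write
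$$Z_0=\mathrm{PD}\Big(\prod_aF_{\pi^a}^{L_a}\Big),$$
and let $\nu_0$ be the corresponding posterior. The integrand is at most $e^{L\mathcal L(x)}$.

By (3), the integrand is a sum of functions $F_\kappa$ with $|\kappa|=n$ and length at least $\ell$. Only those of length $\ell$ are nonzero at $x^*$. For these,
$$F_\kappa(x^*)\le\frac1{\mathsf c(\kappa)}\le\frac{\ell!\prod_i\kappa_i!}{n!}\le n^{C\ell}\,\mathsf p(\kappa).$$
The last step uses (1), with $g(k)\ge(1-\alpha)k!/n^2$ and $(\theta+1)_{(n-1)}\le n^Cn!$. Hence $Z_0\ge n^{-C\ell}\prod_aF_{\pi^a}(x^*)^{L_a}$.

For $L$ large enough we obtain
$$\log Z_0=L\mathcal L^*-L\zeta(\min Q+o(1)),\qquad n^{1-\eta}=o(L\zeta),\tag{15}$$
and
$$\nu_0\{\mathcal L<\sup\mathcal L-\zeta/4\}\le e^{-L\zeta(1/4-o(1))}=o(1).\tag{16}$$

### D.5 Restoring positive gaps

Now space the observations by $\Delta=n^{-5}$. Keeping only the terms of (5) with no deletion gives the inequality of measures
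$$Z\,\nu_{N|0:N}\ge e^{-Cn^3\Delta}Z_0\,\nu_0 .$$

For a bound in the other direction, let $G$ belong to the cone $\mathcal C$ of Section C.2. If $\omega$ is obtained by deleting one unit from $\kappa$, with $|\kappa|\le n$, then (2) and (3) give $\mathrm{PD}^\omega(G)\le Cn\,\mathrm{PD}^\kappa(G)$. The number of deletions in time $\Delta$ is dominated by a Poisson variable with mean $Cn^2\Delta$. Therefore
$$\mathrm{PD}^\kappa(\mathcal T_\Delta G)\le e^{Cn^3\Delta}\,\mathrm{PD}^\kappa(G).$$
Collapsing the gaps one at a time gives $Z\le e^{Cn^4\Delta}Z_0$. Thus $Z/Z_0=1+O(1/n)$ and $\|\nu_{N|0:N}-\nu_0\|_{\rm TV}=O(1/n)$.

By (15), an approximation of the likelihood within $\exp(n^{1-\eta})$ determines the integer $\min Q$. This proves (i).

By (16), a draw as in (ii) reveals a maximum cut with probability at least $1/2-o(1)$. Errors of $1/n$ in the coordinates change $u$ by $o(1)$ and do not affect the bits. This proves (ii).

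The reduction has polynomial size, which gives the remaining assertions. ∎
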